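\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}

\title{On the sharp convergence rate of splitting methods for the resolvent
of a sum of maximal monotone operators, with and without solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matsushita showed that the resolvent of a sum of two maximal monotone
operators, when it exists, can be computed by splitting with error $O(1/k)$.
We give a parameter-free splitting method, for any finite number of operators,
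whose error is bounded by a nonincreasing sequence $\{\eta_k\}$ with
$\sum_k k\eta_k^2<\infty$. In particular, the error is $o(1/k)$. This
description is exact: every such sequence is a lower bound, at all iterations
at once, for every deterministic method on some solvable problem. The same
method satisfies an error estimate that needs no solvability assumption, and it
converges strongly to the resolvent of the closure of the sum, or of the
extended sum, wherever these are defined. Under an unknown error bound it
converges at a higher polynomial rate or at an accelerated linear rate. We apply
the results to proximal mappings and best approximation, and we settle
Matsushita's question about two subspaces.
\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_m$ $(m\ge2)$ be maximal monotone operators on a real Hilbert
space $H$, and let $z\in H$. We study the problem
\begin{equation}\label{Sum}
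\mbox{find}~x\in H~\mbox{such that}~z\in(I+A_1+\dots+A_m)(x),
\end{equation}
where each $A_i$ is accessible only through the resolvents of its positive
multiples. The solution set $S$ has at most one element, which is denoted by
$x^*$ when it exists.

Strongly convergent methods for (\ref{Sum}) were given in
\cite{B-C2,Combettes,A-C,D-P,A-C-T}, and Dao and Phan \cite{D-P} obtained
linear convergence when one of two operators is Lipschitz continuous. For $m=2$,
Matsushita \cite[Theorem 4.1]{M} used the accelerated method of Davis and Yin
\cite{D-Y} to prove that the error is $O(1/k)$ whenever $S\ne\emptyset$. As a
bound that is uniform over all problems, this order cannot be improved. For the
sum of a convex and a strongly convex function, Chari, Jang, Ryu and
A\c{c}{\i}kme\c{s}e \cite{C-J-R-A} have even determined the optimal leading
constant.

Three issues remain. Worst-case lower bounds use a different problem for each
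$k$, so they do not identify the best rate on a fixed problem. The estimates
above are void when $S=\emptyset$, which can happen even for the projection onto
the intersection of two discs. Moreover, step sizes that decrease to zero can
prevent linear convergence on easy problems. We resolve these issues with one
method. Below, $x^k$ is its output after $k$ sweeps, and a sweep evaluates one
resolvent of each operator.

First, if $S\ne\emptyset$ and $R$ is the least norm of a dual solution, then
\begin{equation}\label{Intro1}
\sum_{k=1}^\infty k\,\sup_{j\ge k}\|x^j-x^*\|^2\le512R^2
\end{equation}
(Theorem \ref{Main1}). This contains the uniform bound $O(R/k)$ and gives
$\|x^k-x^*\|=o(1/k)$ on every solvable problem. Theorem \ref{Lower} is a
converse: no deterministic method can guarantee more decay than the summability
in (\ref{Intro1}).

Second, we remove the assumption $S\ne\emptyset$. For arbitrary maximal monotone
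operators and every $\bar x\in H$,
\begin{equation}\label{Intro2}
\|x^k-\bar x\|\le46\,K(\bar x,k),
\end{equation}
where $K$, defined in (\ref{K}), measures how nearly $\bar x$ solves (\ref{Sum})
(Theorem \ref{Main2}). The right-hand side tends to zero if $\bar x$ solves the
problem for the closure of the sum or for the extended sum. For subdifferentials
of functions whose domains have a common point, such an $\bar x$ always exists.
In that special case convergence, without a rate, was known for a Dykstra-like
method \cite{B-C2}; see \cite{L-N} for ergodic results on extended sums. Every
rate $k^{-\alpha}$, $0<\alpha<1$, supplied by (\ref{Intro2}) is optimal.

Third, under a dual error bound with constant $\kappa$ and exponent $\gamma$,
neither of which is known to the method, the error is
$O(k^{-(1+\gamma)/(1-\gamma)})$ for $\gamma<1$ and $O(2^{-k/(46\sqrt\kappa)})$
for $\gamma=1$ (Theorem \ref{Main3}).

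We have not optimized the numerical constants, and our worst-case constant is
larger than that of \cite{C-J-R-A}. Remark \ref{Const} shows how to avoid almost
all of this loss.

Section 2 contains the preliminaries. Section 3 studies the mapping
$\Phi_\sigma$ from which the method is built. The method, its rates and the
lower bound are in section 4. Section 5 gives applications, and section 6
concludes.

\section{Basic definitions and preliminaries}

We refer to \cite{B-C} for standard facts. We write $G(A)$ for the graph of an
operator $A$ and $J_A=(I+A)^{-1}$ for its resolvent. For a closed convex set
$C$, we write $P_C$, $N_C$, $i_C$ and $d(\cdot,C)$ for the metric projection,
the normal cone, the indicator function and the distance. For $\eps\ge0$, the
{\it enlargement} of a monotone operator $A$ (see \cite{R-T}) is
\[
A^\eps(y)=\{a:\pair{p-y}{a'-a}\ge-\eps~\mbox{for all}~(p,a')\in G(A)\}.
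\]
It contains $A(y)$. If $A=\partial f$, it also contains the
$\eps$-subdifferential $\partial_\eps f(y)$.

We use the product space formulation of \cite{Spingarn}. Give $\bH=H^m$ the
inner product $\frac1m\sum_i\pair{p_i}{q_i}$, and identify $H$ isometrically
with the diagonal $V\subset\bH$. The projection onto $V$ is
$Pp=\frac1m\sum_ip_i$, and $Q=I-P$ is the projection onto $V^\perp$. Put
\[
\bA(p)=mA_1(p_1)\times\dots\times mA_m(p_m),\qquad M(p)=\bA(p)+p-z.
\]
Then
\begin{equation}\label{SM}
\pair{p-p'}{b-b'}\ge\|p-p'\|^2\qquad((p,b),(p',b')\in G(M)).
\end{equation}
For $s\ge0$ and $w\in\bH$, exactly one pair $(p,b)\in G(M)$ satisfies $sp+b=w$,
namely
\[
p_i=J_{\frac m{s+1}A_i}\Bigl(\frac{w_i+z}{s+1}\Bigr)\quad(1\le i\le m),
\qquad b=w-sp.
\]
We denote this pair by $\Pi_s(w)$. One evaluation of $\Pi_s$ is a {\it sweep}.

For $u\in V^\perp$ with $\Pi_0(u)=(p,u)$, define $X(u)=Pp$ and $F(u)=Qp$. By
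(\ref{SM}),
\begin{equation}\label{XF}
\|X(u)-X(v)\|^2+\|F(u)-F(v)\|^2\le\pair{F(u)-F(v)}{u-v}
\end{equation}
for $u,v\in V^\perp$. Thus $X$ and $F$ are nonexpansive, and $F$ is maximal
monotone on $V^\perp$. The closed convex set $U=F^{-1}(0)$ is the set of
{\it dual solutions}. We have $u\in U$ and $X(u)=x$ exactly when
$u_i=ma_i+x-z$ for some $a_i\in A_i(x)$ with $x+\sum_ia_i=z$. Hence
$U\ne\emptyset$ if and only if $S\ne\emptyset$. In that case $X=x^*$ on $U$, and
(\ref{XF}) gives
\begin{equation}\label{Err}
\|X(u)-x^*\|^2\le\|F(u)\|\,d(u,U).
\end{equation}

We need two estimates for the Halpern iteration. The first belongs to the known
analysis of that iteration \cite{Lieder,Diak,P-R}; we prove both.

\begin{lemma}\label{Halpern}
Let $T$ be a nonexpansive mapping on a Hilbert space. Given $g_0$, let
$g_j=\frac1{j+1}g_0+\frac j{j+1}T(g_{j-1})$ for $j\ge1$, and let
$r_j=g_j-T(g_j)$. Then
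\begin{itemize}
\item[{\rm(i)}] $j\|r_j\|\le2\|g_j-g_0\|$;
\item[{\rm(ii)}] $\|g_j-w\|^2+\frac{j(j+2)}{12}\|r_j\|^2\le\|g_0-w\|^2$ for
every fixed point $w$ of $T$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $d_j=g_j-g_0$. Then $d_{j+1}=\frac{j+1}{j+2}(d_j-r_j)$, so
\[
d_{j+1}-d_j=-r_j-\frac{d_{j+1}}{j+1}=-\frac{d_j+(j+1)r_j}{j+2}.
\]
Nonexpansiveness gives
$\|r_{j+1}-r_j\|^2\le2\pair{r_{j+1}-r_j}{d_{j+1}-d_j}$. Use the first expression
in the product with $r_{j+1}$ and the second in the product with $r_j$. For
$\phi_j=j\|r_j\|^2+2\pair{r_j}{d_j}$ this yields
$\phi_{j+1}\le\frac{j+1}{j+2}\phi_j$. Since $\phi_0=0$, we have $\phi_j\le0$,
and (i) follows.

(ii) For $i\ge1$, (i) gives
$\|d_{i+1}\|\le\frac{i+1}{i+2}(1+\frac2i)\|d_i\|=\frac{i+1}i\|d_i\|$. Hence
$\|d_i\|/i\ge\|d_j\|/j\ge\|r_j\|/2$ for $1\le i\le j$. The identity for the
squared norm of a convex combination shows that
\[
(i+1)\|g_i-w\|^2\le\|g_0-w\|^2+i\|g_{i-1}-w\|^2-\tfrac{i+1}i\|d_i\|^2.
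\]
Sum over $1\le i\le j$ and use $\sum_{i=1}^ji(i+1)=j(j+1)(j+2)/3$.
\end{proof}

\section{Some properties of $\Phi_\sigma$}

Put $\Gamma_s(p,b)=(P-Q)(sp-b)$. Let $\sigma\ge2$ be an even integer and let
$u\in V^\perp$. Starting from $(p,b)=\Pi_0(u)$, perform an ascent, a Halpern
phase and a descent:
\begin{itemize}
\item[(A)] for $s=2,4,\dots,\sigma$, replace $(p,b)$ by $\Pi_s(\Gamma_s(p,b))$;
\item[(H)] put $g_0=\sigma p+b$; for $j=1,\dots,\sigma$, put
$g_j=\frac1{j+1}g_0+\frac j{j+1}\Gamma_\sigma(p,b)$ and replace $(p,b)$ by
$\Pi_\sigma(g_j)$;
\item[(D)] for $s=\sigma,\sigma-2,\dots,2$, replace $(p,b)$ by
$\Pi_{s-2}\bigl((I-\frac2sP)\Gamma_s(p,b)\bigr)$.
\end{itemize}
The last pair is $\Pi_0(u^+)$ for some $u^+\in V^\perp$, and we define
$\Phi_\sigma(u)=u^+$. We call this computation a {\it cycle}. It leads from
$\Pi_0(u)$ to $\Pi_0(u^+)$, and so to $X(u^+)$ and $F(u^+)$, in $2\sigma$
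sweeps.

Let $(q,c)$ be the difference of two pairs in $G(M)$. Since $P-Q$ is an
isometry, expanding the squares and using (\ref{SM}) gives, for $s\ge2$,
\begin{align}
\|\Gamma_s(q,c)\|^2&\le\|sq+c\|^2-4s\|q\|^2,\label{N1}\\
\|\Gamma_s(q,c)\|^2&=\|(s-2)q+c\|^2-4(s-1)(\pair qc-\|q\|^2)\notag\\
&\le\|(s-2)q+c\|^2.\label{N2}
\end{align}
By (\ref{N1}), $T=\Gamma_\sigma\circ\Pi_\sigma$ is nonexpansive, and (H) is its
Halpern iteration. For $(p,b)=\Pi_\sigma(g_\sigma)$ we have
$g_\sigma-T(g_\sigma)=2Pb+2\sigma Qp$. For this pair we put
\begin{equation}\label{E}
E=\bigl(\|Pb/\sigma\|^2+\|Qp\|^2\bigr)^{1/2}
=\frac{\|g_\sigma-T(g_\sigma)\|}{2\sigma}.
\end{equation}

The descent brings the parameter $s$ back to $0$ without increasing this
residual.

\begin{proposition}\label{Descent}
Let $(p^s,b^s)$ be the pair to which step $s$ of {\rm(D)} is applied. Then
$\|F(u^+)\|\le E$ and $\|Pp^s-X(u^+)\|\le sE$.
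\end{proposition}
\begin{proof}
Suppose that step $s$ takes $(p,b)$ to $(p',b')$, so that
\[
(s-2)p'+b'=(s-2)(Pp-Pb/s)-sQp+Qb.
\]
Put $\theta=Pb/s$, $\theta'=Pp-Pp'-\theta$, $\zeta=Qp$ and $\zeta'=Qp'$.
Projecting onto $V$ and $V^\perp$, we find $Pb'=(s-2)\theta'$ and
$Q(b-b')=s\zeta+(s-2)\zeta'$. Therefore
\begin{align*}
p-p'&=(\theta+\theta')+(\zeta-\zeta'),\\
(b-b')-(p-p')&=(s-1)\bigl((\theta-\theta')+(\zeta+\zeta')\bigr).
\end{align*}
By (\ref{SM}) these two vectors have a nonnegative inner product, that is,
\[
\|\theta'\|^2+\|\zeta'\|^2\le\|\theta\|^2+\|\zeta\|^2.
\]
If $s>2$, then $(\theta',\zeta')$ is the pair $(\theta,\zeta)$ of the next step.
So both sides are at most $E^2$ in every step. In the last step
$\zeta'=F(u^+)$. Finally, each step moves $Pp$ by $\|\theta+\theta'\|\le2E$, and
$s/2$ steps lead from $Pp^s$ to $X(u^+)$.
\end{proof}

The next estimates do not require a solution to exist.

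\begin{proposition}\label{Stable}
Let $u,v\in V^\perp$ and $\Theta=\|u-v\|+4\sigma^2\|F(v)\|$. Then
\[
\|\Phi_\sigma(u)-v\|\le\Theta,\qquad\|F(\Phi_\sigma(u))\|\le2\Theta/\sigma^2.
\]
In particular, if $U\ne\emptyset$, then
\begin{equation}\label{Dist}
d(\Phi_\sigma(u),U)\le d(u,U),\qquad
\|F(\Phi_\sigma(u))\|\le2d(u,U)/\sigma^2.
\end{equation}
\end{proposition}
\begin{proof}
Let $\Pi_0(v)=(\bar p,v)$, $w_s=s\bar p+v$ and $\delta=2\sigma\|F(v)\|$. A direct
calculation gives
\begin{equation}\label{Defect}
\begin{split}
\Gamma_s(\bar p,v)&=w_s-2sF(v),\\
(I-\tfrac2sP)\Gamma_s(\bar p,v)&=w_{s-2}-(2s-2)F(v).
\end{split}
\end{equation}
When the current pair has been computed as $\Pi_s(w)$, call $\|w-w_s\|$ its
deviation. The initial deviation is $\|u-v\|$. By (\ref{N2}) and
(\ref{Defect}), a step of (A) increases the deviation by at most $\delta$. By
(\ref{N1}), (\ref{Defect}) and $\|I-\frac2sP\|\le1$, the same is true for (D).
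In (H), (\ref{N1}) and (\ref{Defect}) give
\[
\|g_j-w_\sigma\|\le\tfrac1{j+1}\|g_0-w_\sigma\|
+\tfrac j{j+1}\bigl(\|g_{j-1}-w_\sigma\|+\delta\bigr).
\]
By induction, the deviation after $i$ sweeps is at most $\|u-v\|+i\delta$. For
$i=2\sigma$ this is the first estimate. Using $i=\sigma/2$ and $i=3\sigma/2$,
together with (\ref{E}) and Lemma \ref{Halpern}(i), we get
\[
\sigma^2E\le\|g_\sigma-g_0\|\le2\|u-v\|+2\sigma\delta\le2\Theta.
\]
Proposition \ref{Descent} now gives the second estimate. For (\ref{Dist}), take
$v=P_U(u)$.
\end{proof}

When a solution exists, the error after a cycle is controlled by the decrease
of the squared dual distance during that cycle.

\begin{theorem}\label{Cycle}
Let $u^*\in U$, $u\in V^\perp$, $u^+=\Phi_\sigma(u)$ and
$\Delta=\|u-u^*\|^2-\|u^+-u^*\|^2$. Then
\[
\sigma^2\|X(u^+)-x^*\|^2\le3\Delta,\qquad\sigma^4\|F(u^+)\|^2\le3\Delta.
\]
\end{theorem}
\begin{proof}
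Take $v=u^*$ in the preceding proof. Then $\bar p=x^*$, $\delta=0$,
$T(w_\sigma)=w_\sigma$ and $\|g_0-w_\sigma\|\le\|u-u^*\|$. Hence
$\Delta\ge\Delta_1+\Delta_2$, where
\[
\Delta_1=\|g_0-w_\sigma\|^2-\|g_\sigma-w_\sigma\|^2,\qquad
\Delta_2=\|g_\sigma-w_\sigma\|^2-\|u^+-u^*\|^2.
\]
Lemma \ref{Halpern}(ii), and (\ref{N1}) applied to each step of (D), yield
\[
3\Delta_1\ge\sigma^3(\sigma+2)E^2,\qquad
\Delta_2\ge\sum_s4s\|p^s-x^*\|^2,
\]
where $s$ runs over $2,4,\dots,\sigma$. As $\|F(u^+)\|\le E$, the second
assertion follows. Proposition \ref{Descent} also gives
\[
\|X(u^+)-x^*\|^2\le2\|p^s-x^*\|^2+2s^2E^2.
\]
Multiply by $4s$ and sum. Since $\sum_s4s=\sigma(\sigma+2)$ and
$\sum_s8s^3=\sigma^2(\sigma+2)^2$,
\[
\sigma(\sigma+2)\|X(u^+)-x^*\|^2\le2\Delta_2+\sigma^2(\sigma+2)^2E^2.
\]
Multiplying by $\sigma/(\sigma+2)$, we conclude that
$\sigma^2\|X(u^+)-x^*\|^2\le2\Delta_2+3\Delta_1\le3\Delta$.
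\end{proof}

\section{Convergence analysis}

We can now state the method. Put $u_0=0$ and compute $\Pi_0(0)$; this
preliminary sweep is not counted. For $n=1,2,\dots$, epoch $n$ has two steps.
\begin{description}
\item[Step 1.] Put $v=u_{n-1}$ and $\sigma=2$, and repeat the following trial.
Compute $v'=\Phi_\sigma(v)$. If $\|F(v')\|\le\|F(v)\|/4$, accept $v'$: put
$v=v'$ and $\sigma=2$. Otherwise keep $v$ and double $\sigma$. Stop after
$2^{n+1}$ sweeps, discarding an unfinished cycle, and let $v_n$ be the
current $v$.
\item[Step 2.] Put $u_n=\Phi_{2^n}(v_n)$.
\end{description}
Epoch $n$ ends after $\tau_n=8(2^n-1)$ sweeps in total. For
$\tau_n\le k<\tau_{n+1}$, the output after $k$ sweeps and its residual are
\begin{equation}\label{Method}
x^k=X(u_n),\qquad\rho^k=\|F(u_n)\|.
\end{equation}
Throughout, $k$ and $n$ are related in this way, so $k<16\cdot2^n$. The method
stores a fixed number of vectors of $\bH$.

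\subsection{Connections to other existing methods}

Phase (A) is a Peaceman--Rachford iteration for $\bA$ and $N_V$ with step sizes
of order $1/k$. This is the acceleration mechanism of \cite{C-P,D-Y,M,C-J-R-A}.
Phase (H) is the Halpern--Peaceman--Rachford method \cite{Z-Y-S}. The use of a
final phase with a reversed schedule follows the two-stage methods for making
the gradient of a smooth convex function small \cite{K-F,N-G-G-D}. Restarting
after a fixed reduction of a residual, as in Step 1, is also a known device;
see \cite{I-F,L-O-Z} for gradient methods and \cite{Diak,L-C-Y-W,ALM} for
Halpern methods. The preprint \cite{ALM} obtains a little-$o$ complexity in this
way for the KKT residual of an augmented Lagrangian method.

If all the $A_i$ are subdifferentials, then $F$ is the gradient of a smooth
convex function, and a bound of the order in (\ref{Dist}) for $\|F\|$ is
available from \cite{N-G-G-D,L-O-Z}. In general $F$ is only firmly nonexpansive.
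For such mappings, $k$ evaluations cannot guarantee a residual of smaller order
than $1/k$ uniformly \cite{P-R}. This is why a cycle varies the parameter of the
resolvents.

\subsection{Convergence of (\ref{Method})}

We begin under the hypothesis of \cite[Theorem 4.1]{M}.

\begin{theorem}\label{Main1}
Suppose that $S\ne\emptyset$. Let $R=d(0,U)$ and
$\eta_k=\sup_{j\ge k}\|x^j-x^*\|$. Then
\[
\sum_{k=1}^\infty k\eta_k^2\le512R^2.
\]
Moreover, $\|x^k-x^*\|\le32R/k$ for all $k\ge1$, and
\[
\|x^k-x^*\|=o(1/k),\qquad\rho^k=o(1/k^2).
\]
\end{theorem}
\begin{proof}
Let $u^*=P_U(0)$ and $\xi_n=\|X(u_n)-x^*\|$. No cycle increases the distance to
$u^*$, so $\|v_n-u^*\|\le\|u_{n-1}-u^*\|$. By Theorem \ref{Cycle}, for $n\ge1$,
\[
\max\{4^n\xi_n^2,\;16^n\|F(u_n)\|^2\}
\le3\bigl(\|u_{n-1}-u^*\|^2-\|u_n-u^*\|^2\bigr).
\]
The right-hand sides add up to at most $3R^2$. Thus $4^n\|F(u_n)\|\to0$, which
gives $\rho^k=o(1/k^2)$. Since $\xi_0\le R$, we also have
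$\sum_{n\ge0}4^n\xi_n^2\le4R^2$. The integers in $[\tau_n,\tau_{n+1})$ have sum
at most $(\tau_{n+1}^2-\tau_n^2)/2\le96\cdot4^n$. Hence
\[
\sum_kk\eta_k^2\le96\sum_{n\ge0}4^n\sum_{l\ge n}\xi_l^2
\le128\sum_{l\ge0}4^l\xi_l^2\le512R^2.
\]
As $\{\eta_k\}$ is nonincreasing,
$k^2\eta_k^2/2\le\sum_{j\le k}j\eta_j^2\le512R^2$ and
$k^2\eta_k^2/4\le\sum_{k/2\le j\le k}j\eta_j^2\to0$.
\end{proof}

We now drop the assumption $S\ne\emptyset$. For $\bar x\in H$ and $t>0$, define
\begin{equation}\label{K}
K(\bar x,t)=\inf\Bigl(\|y-\bar x\|^2+\|y+Pa-z\|^2+2\eps
+\frac{\|Qa\|^2}{t^2}\Bigr)^{1/2},
\end{equation}
where the infimum is over $y\in V$, $\eps\ge0$ and $a\in\bA^\eps(y)$, with
$\inf\emptyset=\infty$. We call $\bar x$ a {\it generalized solution} of
(\ref{Sum}) if $K(\bar x,t)\to0$ as $t\to\infty$.

If $a_i\in A_i^\eps(y)$ for each $i$, then $a=(ma_i)_i\in\bA^{m\eps}(y)$ and
$Pa=\sum_ia_i$. Hence $\bar x$ is a generalized solution in each of the
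following cases:
\begin{itemize}
\item[(a)] $\bar x\in S$, in which case $K(\bar x,t)\le R/t$;
\item[(b)] $(\bar x,z-\bar x)$ lies in the closure of $G(A_1+\dots+A_m)$;
\item[(c)] $z-\bar x$ lies in
$\bigcap_{\eps>0}\overline{A_1^\eps(\bar x)+\dots+A_m^\eps(\bar x)}$, the
extended sum of Revalski and Th\'era \cite{R-T}.
\end{itemize}

\begin{theorem}\label{Main2}
Let $A_1,\dots,A_m$ be arbitrary maximal monotone operators. For all
$\bar x\in H$ and $k\ge1$,
\[
\|x^k-\bar x\|\le46K(\bar x,k),\qquad\rho^k\le1024K(\bar x,k)/k.
\]
In particular, there is at most one generalized solution. If it exists, then
$\{x^k\}$ converges strongly to it and $\rho^k=o(1/k)$.
\end{theorem}
\begin{proof}
Since $F$ is maximal monotone on $V^\perp$, there is $v\in V^\perp$ with
\begin{equation}\label{Tik}
v+k^2F(v)=0.
\end{equation}
Put $\Theta=\|v\|+k^2\|F(v)\|=2k^2\|F(v)\|$. If $n\ge1$, then $u_n$ is obtained
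from $0$ by successive cycles with parameters $\sigma_1,\dots,\sigma_l$, where
$\sigma_l=2^n$ and $\sum_i2\sigma_i\le k$. Thus $\sum_i4\sigma_i^2\le k^2$, and
repeated use of Proposition \ref{Stable} gives
\[
\|u_n-v\|\le\Theta,\qquad\|F(u_n)\|\le2\Theta/4^n.
\]
Both bounds also hold for $n=0$, because $F$ is nonexpansive. From
$4^n>k^2/256$ and (\ref{XF}) we obtain
\begin{equation}\label{Track}
\rho^k\le1024\|F(v)\|,\qquad\|x^k-X(v)\|^2\le2050k^2\|F(v)\|^2.
\end{equation}

Let $y$, $\eps$ and $a$ be as in (\ref{K}), and put $r=y+Pa-z$. The point
$p=X(v)+F(v)$ satisfies $z+v-p\in\bA(p)$. Therefore
\begin{align*}
-\eps&\le\pair{p-y}{z+v-p-a}\\
&=-\|p-y\|^2+\pair{F(v)}{v-Qa}-\pair{X(v)-y}{r}.
\end{align*}
By (\ref{Tik}), the number $W=\|X(v)-y\|^2+k^2\|F(v)\|^2$ satisfies
\[
W\le\eps+\|F(v)\|\|Qa\|+\|X(v)-y\|\|r\|
\le\eps+\tfrac12\bigl(W+\|Qa\|^2/k^2+\|r\|^2\bigr).
\]
So $W\le2\eps+\|r\|^2+\|Qa\|^2/k^2$. By (\ref{Track}) and the Cauchy--Schwarz
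inequality,
\begin{align*}
\|x^k-\bar x\|&\le\sqrt{2050}\,k\|F(v)\|+\|X(v)-y\|+\|y-\bar x\|\\
&\le\sqrt{2052}\,\bigl(W+\|y-\bar x\|^2\bigr)^{1/2},
\end{align*}
and $k\rho^k\le1024\sqrt W$. Taking the infimum proves both estimates.
\end{proof}

Next we show that the method exploits regularity when it is present. Step 1 is
needed only for part (ii).

\begin{theorem}\label{Main3}
Suppose that $S\ne\emptyset$, and that there are $\kappa\ge1$,
$\gamma\in(0,1]$ and $\nu>0$ such that
\begin{equation}\label{EB}
d(u,U)\le\kappa\|F(u)\|^\gamma\qquad
(u\in V^\perp,~\|u\|\le2R,~\|F(u)\|\le\nu).
\end{equation}
\begin{itemize}
\item[{\rm(i)}] If $\gamma<1$, then
$\|x^k-x^*\|=O(k^{-(1+\gamma)/(1-\gamma)})$.
\item[{\rm(ii)}] If $\gamma=1$, then $\|x^k-x^*\|=O(2^{-k/(46\sqrt\kappa)})$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\psi_n=\|F(u_n)\|$. All the $u_n$ and all accepted points lie within
distance $R$ of $P_U(0)$, so they have norm at most $2R$. By Theorem
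\ref{Main1}, $\psi_n\to0$. Hence, for large $n$, (\ref{EB}) applies to $u_{n-1}$
and to every point accepted in epoch $n$. We consider only such $n$. By
(\ref{Err}),
\begin{equation}\label{Err2}
\|X(u_n)-x^*\|^2\le\kappa\psi_n^{1+\gamma}.
\end{equation}

(i) By (\ref{Dist}),
$\psi_n\le2\cdot4^{-n}d(u_{n-1},U)\le2\kappa4^{-n}\psi_{n-1}^\gamma$. The numbers
$\alpha_n=4^{n/(1-\gamma)}\psi_n$ therefore satisfy
$\alpha_n\le2\kappa4^{\gamma/(1-\gamma)}\alpha_{n-1}^\gamma$, so they are
bounded. Now use (\ref{Err2}) and $2^n>k/16$.

(ii) By (\ref{Dist}) and (\ref{EB}), a trial is accepted whenever
$\sigma^2\ge8\kappa$. Thus only parameters $\sigma<2\sqrt{8\kappa}$ are tried,
and each acceptance costs fewer than $8\sqrt{8\kappa}<23\sqrt\kappa$ sweeps,
including the rejected trials before it. Step 1 therefore makes at least
$2^{n+1}/(23\sqrt\kappa)-1$ acceptances. Once $4^n\ge8\kappa$, Step 2 divides
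the residual by at least $4$ as well. Hence
$\psi_n\le4^{-2^{n+1}/(23\sqrt\kappa)}\psi_{n-1}$ for large $n$, and
$\psi_n=O(4^{-2^{n+2}/(23\sqrt\kappa)})$. Now use (\ref{Err2}) and
$2^{n+2}>k/4$.
\end{proof}

\begin{remark}\label{Const}
Let $S\ne\emptyset$ and $F(0)\ne0$. Since $\|F(0)\|\le R$, (\ref{Err}) gives
$\|x^k-x^*\|\le\lambda_kR$ with the computable factor
$\lambda_k=(\rho^k/\|F(0)\|)^{1/2}=o(1/k)$. Suppose that another method
guarantees the error $cR'/k$, where $c$ is known and $R'\ge R$ is some measure of
the initial distance. Give it a fraction $1-\delta$ of the sweeps, give the rest
to (\ref{Method}), and report the point with the smaller guaranteed factor. The
combination has leading worst-case constant at most $c/(1-\delta)$. It
eventually reports only our points, so it keeps the rates of Theorems
\ref{Main1} and \ref{Main3} with $k$ replaced by $\delta k$.
\end{remark}

\subsection{Sharpness of the rates}

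Let $m=2$, $A_1=N_C$ and $A_2=N_D$, where $C$ and $D$ are closed subspaces. Every
available resolvent is then $P_C$ or $P_D$. A {\it deterministic method} chooses
each evaluation, and its output $\hat x_k$ after $k$ evaluations, as an arbitrary
function of $z$ and the previous answers. The next proof uses a chain and a
resisting oracle, as in \cite{Nem}. The weights are chosen so that one problem
serves for all $k$.

\begin{theorem}\label{Lower}
Let $\{\eps_k\}_{k\ge0}$ be a positive nonincreasing sequence tending to $0$.
For every deterministic method on $H=\ell^2$ there are $z\in H$ and closed
subspaces $C$ and $D$ such that, with $\bar x=P_{C\cap D}(z)$,
\[
\|\hat x_k-\bar x\|\ge\eps_k\qquad\mbox{for all}~k\ge0,
\]
and the following hold:
\begin{itemize}
\item[{\rm(i)}] if $\sum_kk\eps_k^2<\infty$, then $S=\{\bar x\}$ and
$R^2\le11\sum_{k\ge0}(2k+1)\eps_k^2$;
\item[{\rm(ii)}] if $\eps_k=(k+1)^{-\alpha}$ with $0<\alpha<1$, then
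$K(\bar x,k)=O(k^{-\alpha})$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\mu_l=\eps_l^2-\eps_{l+1}^2$ for $l\ge0$, and for $i\ge0$ put
\[
\pi_i=\sum_{l:\,2l+1\ge i}\frac{\mu_l}{l+1},\qquad
t_i=\sum_{j\ge i}\pi_j=\sum_{l:\,2l+1\ge i}(2l+2-i)\frac{\mu_l}{l+1}.
\]
The $\pi_i$ are positive and nonincreasing, $t_0=2\eps_0^2$, and
$t_{k+1}\ge\sum_{l\ge k}\mu_l=\eps_k^2$. Given an orthonormal sequence
$e_0,e_1,\dots$, define $h_i=e_{i-1}/\sqrt{\pi_{i-1}}-e_i/\sqrt{\pi_i}$ for
$i\ge1$, and
\[
C=\{h_1,h_3,\dots\}^\perp,\qquad D=\{h_2,h_4,\dots\}^\perp,\qquad
z=t_0e_0/\sqrt{\pi_0}.
\]
The $h_i$ with indices of equal parity are orthogonal, and
$\|h_i\|^2\le2/\pi_i$. Let $\bar x=\sum_i\sqrt{\pi_i}e_i$. Then
$C\cap D=\mathbb R\bar x\oplus\{e_0,e_1,\dots\}^\perp$ and
$\pair z{\bar x}=t_0=\|\bar x\|^2$, so $\bar x=P_{C\cap D}(z)$.

Fix $e_0$, and choose the other vectors as the method runs. After $k$ answers,
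the method determines $\hat x_k$ and its next query point $q_{k+1}$. Choose a
unit vector $e_{k+1}$ orthogonal to $e_0,\dots,e_k$, to $q_1,\dots,q_{k+1}$ and
to $\hat x_0,\dots,\hat x_k$. This rule makes $q_{k+1}$ orthogonal to $h_i$ for
all $i\ge k+2$. Hence $P_C(q_{k+1})$ and $P_D(q_{k+1})$ are determined by
$e_0,\dots,e_{k+1}$, and the query can be answered consistently with all later
choices. Since $\hat x_k\perp e_i$ for $i>k$, we get
$\|\hat x_k-\bar x\|^2\ge t_{k+1}\ge\eps_k^2$.

(i) By the Cauchy--Schwarz inequality,
\[
\sum_{i\ge1}\frac{t_i^2}{\pi_i}
\le\sum_l\frac{\mu_l}{l+1}\sum_{i=1}^{2l+1}(2l+2-i)^2
\le\frac83\sum_l(l+1)^2\mu_l=\frac83\sum_k(2k+1)\eps_k^2.
\]
So the series $a_1=\sum_{i~{\rm odd}}t_ih_i\in C^\perp$ and
$a_2=\sum_{i~{\rm even}}t_ih_i\in D^\perp$ converge. Comparing coordinates gives
$a_1+a_2=z-\bar x$. Thus $S=\{\bar x\}$ and $(a_1-a_2,a_2-a_1)\in U$, whence
$R^2\le\|a_1-a_2\|^2\le4\sum_{i\ge1}t_i^2/\pi_i$.

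(ii) Here $\pi_i$ and $t_i$ lie between positive multiples of
$(i+1)^{-2\alpha-1}$ and of $(i+1)^{-2\alpha}$, respectively. Let $a_1$ and $a_2$
be the sums of $(t_i-t_k)h_i$ over the odd and the even $i\in[1,k]$. Then
\[
\bar x+a_1+a_2-z=\sum_{i\ge k}\sqrt{\pi_i}e_i-t_ke_0/\sqrt{\pi_0}
\]
has norm $O(k^{-\alpha})$, and
$\|a_1-a_2\|^2\le4\sum_{i=1}^kt_i^2/\pi_i=O(k^{2-2\alpha})$. Take $y=\bar x$,
$\eps=0$ and $a=(2a_1,2a_2)$ in (\ref{K}).
\end{proof}

\begin{remark}
Counting evaluations instead of sweeps does not affect the summability in
Theorem \ref{Main1}. So, for $m=2$, a positive nonincreasing sequence
$\{\eps_k\}$ bounds the error of every deterministic method from below on some
solvable problem if and only if $\sum_kk\eps_k^2<\infty$. Part (ii) shows that
each rate $k^{-\alpha}$, $0<\alpha<1$, obtained from Theorem \ref{Main2} is
optimal under the hypothesis $K(\bar x,k)=O(k^{-\alpha})$.
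\end{remark}

\section{Applications}

Let $f_1,\dots,f_m$ be proper, lower semicontinuous and convex functions on $H$
whose domains have a common point. The problem
\begin{equation}\label{Prox}
\mbox{minimize}~\tfrac12\|x-z\|^2+f_1(x)+\dots+f_m(x)
\end{equation}
has a unique solution $\bar x$, although (\ref{Sum}) with $A_i=\partial f_i$ may
have none.

\begin{corollary}\label{CorProx}
Let $A_i=\partial f_i$. Then $\bar x$ is a generalized solution of (\ref{Sum}).
Hence $\{x^k\}$ converges strongly to $\bar x$, and $\rho^k=o(1/k)$. If
$S\ne\emptyset$, then $\|x^k-\bar x\|=o(1/k)$.
\end{corollary}
\begin{proof}
The formula of Hiriart-Urruty and Phelps \cite{H-P} states that
\[
\partial(f+g)(x)=\bigcap_{\eps>0}
\overline{\partial_\eps f(x)+\partial_\eps g(x)}
\]
for proper, lower semicontinuous, convex functions $f$ and $g$ that are finite at
$x$. Apply it on $\bH$ to $f(p)=\sum_if_i(p_i)$ and $g=i_V$. Here
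$\partial f=\bA$, $\partial_\eps g(\bar x)=V^\perp$ and
$z-\bar x\in\partial(f+g)(\bar x)$. So for each $\eps>0$ there is
$a\in\partial_\eps f(\bar x)\subset\bA^\eps(\bar x)$ with
$\|\bar x+Pa-z\|\le\eps$. Hence $K(\bar x,t)\to0$, and Theorems \ref{Main2} and
\ref{Main1} apply.
\end{proof}

\begin{remark}
In \cite[Subsection 5.1]{M}, the minimization of a strongly convex function plus
a weakly convex function with a smaller constant is reduced to (\ref{Prox}).
Corollary \ref{CorProx} covers this problem whenever the two domains meet,
without the assumption made there that the resolvent exists.
\end{remark}

\subsection{Polyhedral and semialgebraic problems}

\begin{corollary}
Let $H$ be finite dimensional and let $S\ne\emptyset$.
\begin{itemize}
\item[{\rm(i)}] If each $G(A_i)$ is a finite union of polyhedra, then $\{x^k\}$
converges linearly.
\item[{\rm(ii)}] If each $G(A_i)$ is semialgebraic, then
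$\|x^k-x^*\|=O(k^{-\alpha})$ for some $\alpha>1$.
\end{itemize}
\end{corollary}
\begin{proof}
In case (i), the graph of $F^{-1}$ is a finite union of polyhedra. Such a mapping
is locally upper Lipschitz at every point \cite{Robinson}, and at $0$ this gives
(\ref{EB}) with $\gamma=1$. In case (ii), $d(\cdot,U)$ and $\|F(\cdot)\|$ are
continuous semialgebraic functions with the same zeros. On the compact ball
$\|u\|\le2R$, the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{B-C-R} bounds
a positive integer power of the first by a multiple of the second. This is
(\ref{EB}) for some $\gamma\in(0,1]$. Apply Theorem \ref{Main3}.
\end{proof}

\subsection{Best approximation problems}

Let $C_1,\dots,C_m$ be closed convex sets with intersection
$\Omega\ne\emptyset$, let $A_i=N_{C_i}$ and let $\bar x=P_\Omega(z)$. If
$\Pi_0(u)=(p,u)$ with $u\in V^\perp$, then $p_i\in C_i$, so
\begin{equation}\label{Feas}
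d(X(u),C_i)\le\sqrt m\,\|F(u)\|.
\end{equation}

\begin{corollary}\label{CorBAP}
The sequence $\{x^k\}$ converges strongly to $\bar x$, and
$\max_id(x^k,C_i)=o(1/k)$. In addition:
\begin{itemize}
\item[{\rm(i)}] If $d(x,\Omega)\le c\max_id(x,C_i)^\gamma$ whenever
$\|x-\bar x\|\le\|z-\bar x\|$, where $c>0$ and $\gamma\in(0,1]$, then
$\|x^k-\bar x\|=O(k^{-\gamma/(2-\gamma)})$.
\item[{\rm(ii)}] If $m=2$ and $C_1,C_2$ are subspaces with Friedrichs angle
$\vartheta>0$, then $\|x^k-\bar x\|=O(2^{-k\sin(\vartheta/2)/46})$.
\end{itemize}
\end{corollary}
\begin{proof}
The first assertion follows from Corollary \ref{CorProx} and (\ref{Feas}).

(i) Let $v$ satisfy (\ref{Tik}), and put $p=X(v)+F(v)$ and $\psi=\|F(v)\|$. Since
$z+v-p\in\bA(p)$ and $0\in\bA(\bar x)$, monotonicity gives
\[
\|p-\bar x\|^2+k^2\psi^2\le\pair{z-\bar x}{X(v)-\bar x}.
\]
In particular $\|X(v)-\bar x\|\le\|z-\bar x\|$. As
$z-\bar x\in N_\Omega(\bar x)$, the right-hand side is at most
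$\|z-\bar x\|\,d(X(v),\Omega)$. By (\ref{Feas}) this is at most $c'\psi^\gamma$,
with $c'$ independent of $k$. Hence $\psi=O(k^{-2/(2-\gamma)})$, and both
$\|X(v)-\bar x\|$ and $k\psi$ are $O(k^{-\gamma/(2-\gamma)})$. Apply
(\ref{Track}).

(ii) The subspaces $C_1^\perp$ and $C_2^\perp$ also have Friedrichs angle
$\vartheta$, and their sum is closed \cite{Deutsch}. So $S\ne\emptyset$. For
$u=(w,-w)$ we have $F(u)=(q,-q)$, where
\[
q=Lw+\tfrac12(P_{C_1}-P_{C_2})z,\qquad L=\tfrac12(P_{C_1}+P_{C_2}).
\]
On the orthogonal complement of $\ker L=C_1^\perp\cap C_2^\perp$, the operator
$P_{C_1^\perp}+P_{C_2^\perp}$ has norm at most $1+\cos\vartheta$, and therefore
$L\ge\sin^2(\vartheta/2)I$ there. Thus (\ref{EB}) holds with $\gamma=1$ and
$\kappa=1/\sin^2(\vartheta/2)$.
\end{proof}

\begin{remark}
Under a H\"older error bound as in (i), Barros et al.\ \cite{B-B-G-S} obtained
the rate $O(k^{-\gamma/(4-2\gamma)})$ for Halpern-type projection methods in
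$\mathbb R^d$. Part (i) doubles this exponent and holds in Hilbert spaces. For two
subspaces, methods designed for that case already attain accelerated linear
rates; see \cite{H-G-L-B-Y} and its references. Part (ii) obtains such a rate
from the general method.
\end{remark}

Finally, \cite[Section 6]{M} asks whether the method of that paper converges
linearly for two subspaces $C$ and $D$. Let $\beta\in(0,1)$,
$\mu=(1-\beta)/\beta$, $r_0\in(0,2\mu)$ and $r_{k+1}=r_k/\sqrt{1+2\mu r_k}$, so
that $r_k\to0$ and $r_{k+1}/r_k\to1$. Put
$J^C_k(w)=P_C(w)/(1+\mu r_k)+\beta(P_C(z)-z)$, and define $J^D_k$ likewise. In
the form given in \cite[Subsection 4.1]{M}, the method starts from $z_0\in H$,
$x_0=J^C_0(z_0)$ and $y_0=(z_0-x_0)/r_0$, and iterates
\begin{gather*}
x_{k+1}=J^C_k(z_k+r_ky_k),\qquad y_{k+1}=(z_k+r_ky_k-x_{k+1})/r_k,\\
z_{k+1}=J^D_{k+1}(x_{k+1}-r_{k+1}y_{k+1}).
\end{gather*}
The answer is negative in general, even when $C+D$ is closed.

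\begin{proposition}
Let $C$ and $D$ be closed subspaces such that $C+D$ is closed. Then
$\|x_k/\beta+z-P_{C\cap D}(z)\|=O(q^k)$ for some $q<1$ if and only if
$z_0\perp C\cap D$.
\end{proposition}
\begin{proof}
Let a prime denote the projection onto $C\cap D$, and put $s_k=\mu r_k$. The
projection of the error vector is $x_k'/\beta$. The recursion gives
$y_k'=\mu x_k'$, shows that $x_1'$ is a positive multiple of $z_0'$, and yields
\[
z_k'=\frac{1-s_k}{1+s_k}x_k',\qquad
x_{k+1}'=\frac{1+s_k^2}{(1+s_k)^2}x_k'\qquad(k\ge1).
\]
If $z_0'\ne0$, then $\|x_k'\|^{1/k}\to1$, so the convergence is not linear.

Now let $z_0'=0$. Write $z-P_{C\cap D}(z)=a_1+a_2$ with $a_1\in C^\perp$ and
$a_2\in D^\perp$. The vectors $\tilde x=-\beta(a_1+a_2)$ and
$\tilde y=(1-\beta)(a_1-a_2)$ satisfy
$J_k^C(\tilde x+r_k\tilde y)=J_k^D(\tilde x-r_k\tilde y)=\tilde x$. Put
$w_k=z_k-\tilde x+r_k(y_k-\tilde y)$. Then $w_0'=0$,
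$x_{k+1}-\tilde x=P_C(w_k)/(1+s_k)$ and $w_{k+1}=T_kw_k$. Here the $T_k$ are
polynomials in $P_C$ and $P_D$ that converge in norm to the Douglas--Rachford
operator $P_D(2P_C-I)+I-P_C$. They leave invariant $C\cap D$,
$C^\perp\cap D^\perp$ and the orthogonal complement $Y$ of these two subspaces.
On $Y$ the norm of the limit is the cosine of the Friedrichs angle
\cite{B-B-N-P-W}, which is less than $1$. So the component of $w_k$ in $Y$ tends
to zero linearly. Its component in $C\cap D$ is zero, and $P_C$ annihilates the
remaining one. Hence $x_k\to\tilde x$ linearly.
\end{proof}

\section{Conclusion}

We have replaced the $O(1/k)$ estimate for the resolvent of a sum by the
inequality (\ref{Intro1}), and we have shown that this inequality describes
exactly what deterministic splitting methods can guarantee on a fixed solvable
problem. The same method converges to generalized solutions with the estimate
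(\ref{Intro2}), and it adapts to error bounds. We do not know its behavior when
no generalized solution exists. The best constant in (\ref{Intro1}) also remains
to be determined.

\begin{thebibliography}{99}
\small
\bibitem{A-C} F.~J. Arag\'on Artacho and R. Campoy, Computing the resolvent of
the sum of maximally monotone operators with the averaged alternating modified
reflections algorithm, arXiv:1805.09720.
\bibitem{A-C-T} F.~J. Arag\'on Artacho, R. Campoy and M.~K. Tam, Strengthened
splitting methods for computing resolvents, arXiv:2011.01796.
\bibitem{B-B-G-S} P. Barros, R. Behling, V. Guigues and L.-R. Santos, New
operator designs for Halpern iterations with explicit rates under H\"older error
bounds, arXiv:2601.14451.
\bibitem{B-B-N-P-W} H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan
and X. Wang, The rate of linear convergence of the Douglas--Rachford algorithm
for subspaces is the cosine of the Friedrichs angle, J. Approx. Theory 185
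(2014), 63--79.
\bibitem{B-C2} H.~H. Bauschke and P.~L. Combettes, A Dykstra-like algorithm for
two monotone operators, Pac. J. Optim. 4 (2008), 383--391.
\bibitem{B-C} H.~H. Bauschke and P.~L. Combettes, Convex Analysis and Monotone
Operator Theory in Hilbert Spaces, Springer, 2011.
\bibitem{B-C-R} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry,
Springer, 1998.
\bibitem{C-P} A. Chambolle and T. Pock, A first-order primal-dual algorithm for
convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011),
120--145.
\bibitem{C-J-R-A} G.~M. Chari, U. Jang, E.~K. Ryu and B. A\c{c}{\i}kme\c{s}e,
Optimal acceleration for proximal minimization of the sum of convex and strongly
convex functions, preprint, 2026.
\bibitem{Combettes} P.~L. Combettes, Iterative construction of the resolvent of
a sum of maximal monotone operators, J. Convex Anal. 16 (2009), 727--748.
\bibitem{D-P} M.~N. Dao and H.~M. Phan, Computing the resolvent of the sum of
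operators with application to best approximation problems, arXiv:1809.03921.
\bibitem{D-Y} D. Davis and W. Yin, A three-operator splitting scheme and its
optimization applications, Set-Valued Var. Anal. 25 (2017), 829--858.
\bibitem{Deutsch} F. Deutsch, The angle between subspaces of a Hilbert space,
in: Approximation Theory, Wavelets and Applications, Kluwer, 1995, 107--130.
\bibitem{Diak} J. Diakonikolas, Halpern iteration for near-optimal and
parameter-free monotone inclusion and strong solutions to variational
inequalities, arXiv:2002.08872.
\bibitem{ALM} Halpern averaging and adaptive restart in proximal augmented
Lagrangian methods, preprint, arXiv:2612.45949.
\bibitem{H-G-L-B-Y} Y. Han, F. Guan, K. Lv, Y. Bai and J. Yuan, An exchange law
and the cost of unknown angles for Douglas--Rachford projection oracles,
arXiv:2612.48343.
\bibitem{H-P} J.-B. Hiriart-Urruty and R.~R. Phelps, Subdifferential calculus
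using $\eps$-subdifferentials, J. Funct. Anal. 118 (1993), 154--166.
\bibitem{I-F} M. Ito and M. Fukuda, Nearly optimal first-order methods for
convex optimization under gradient norm measure: an adaptive regularization
approach, arXiv:1912.12004.
\bibitem{K-F} D. Kim and J.~A. Fessler, Optimizing the efficiency of first-order
methods for decreasing the gradient of smooth convex functions, J. Optim. Theory
Appl. 188 (2021), 192--219.
\bibitem{L-O-Z} G. Lan, Y. Ouyang and Z. Zhang, Optimal and parameter-free
gradient minimization methods for convex and nonconvex optimization,
arXiv:2310.12139.
\bibitem{L-N} M. Lassonde and L. Nagesseur, Extended forward-backward algorithm,
arXiv:1212.0523.
\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration,
Optim. Lett. 15 (2021), 405--418.
\bibitem{L-C-Y-W} B. Liu, J. Cao, W. Yin and Z. Wen, Restarted reflected Halpern
acceleration for augmented primal-dual methods, arXiv:2606.16552.
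\bibitem{M} S. Matsushita, On the convergence rate improvement of a splitting
method for finding the resolvent of the sum of maximal monotone operators,
arXiv:1809.04250.
\bibitem{Nem} A.~S. Nemirovsky, Information-based complexity of linear operator
equations, J. Complexity 8 (1992), 153--175.
\bibitem{N-G-G-D} Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky,
Primal-dual accelerated gradient methods with small-dimensional relaxation
oracle, Optim. Methods Softw. 36 (2021), 773--810.
\bibitem{P-R} J. Park and E.~K. Ryu, Exact optimal accelerated complexity for
fixed-point iterations, Proc. 39th ICML, PMLR 162, 2022.
\bibitem{R-T} J.~P. Revalski and M. Th\'era, Enlargements and sums of monotone
operators, Nonlinear Anal. 48 (2002), 505--519.
\bibitem{Robinson} S.~M. Robinson, Some continuity properties of polyhedral
multifunctions, Math. Programming Stud. 14 (1981), 206--214.
\bibitem{Spingarn} J.~E. Spingarn, Partial inverse of a monotone operator, Appl.
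Math. Optim. 10 (1983), 247--265.
\bibitem{Z-Y-S} G. Zhang, Y. Yuan and D. Sun, An efficient HPR algorithm for the
Wasserstein barycenter problem with $O({\rm Dim(P)}/\eps)$ computational
complexity, preprint, 2022.
\end{thebibliography}

\end{document}
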